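\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,stmaryrd}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GRA}{\mathrm{GRA}}
\newcommand{\FOt}{\mathrm{FO}^2}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Prof}{\mathrm{Prof}}
\newcommand{\Coh}{\mathrm{Coh}}
\newcommand{\Spec}{\mathrm{Sp}}
\newcommand{\Cyl}{\mathrm{Cyl}}
\newcommand{\Suc}{\mathrm{Suc}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NE}{\textsc{NexpTime}}

\title{Ordered logic with swap and equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

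\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that the satisfiability problem for ordered logic with swap, equality and one-dimensional intersection is decidable and $4$-\NE-complete, which answers a question of Jaakkola. The problem is $2$-\NE-complete if the maximum arity of relation symbols is three or four, and $4$-\NE-complete from arity five on. The finite satisfiability problem is $2$-\NE-complete for arity three and undecidable from arity four on.
\end{abstract}

\section{Introduction}

In ordered logic the variables are quantified in the order $v_1,v_2,\dots$, and the arguments of every atom form an initial segment of this sequence. Two very small relaxations of this syntax are to let the last two variables change places and to let them be tested for equality. The following sentence uses both.
\[\forall v_1\forall v_2\forall v_3\,\bigl((R(v_1,v_2,v_3)\land R(v_1,v_3,v_2))\to v_2=v_3\bigr)\]
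Ordered logic can say that $R$ does not depend on its last argument, and in that case the sentence states that a binary relation is a partial function. Together the two relaxations therefore allow the logic to count.

Ordered logic is decidable by a result of Herzig \cite{Herzig}. Its extensions were classified by Jaakkola \cite{Jaakkola} within the algebraic framework of \cite{JK}, where ordered logic is the algebra $\GRA(\neg,\cap,\exists)$. Among the additional operators considered there are the swap $s$, the equality $E$ and the one-dimensional intersection $C$. Jaakkola proved that the satisfiability problem is \NE-complete both for $\GRA(s,\neg,C,\cap,\exists)$ and for $\GRA(E,\neg,C,\cap,\exists)$. For their common extension
\[\GRA(s,E,\neg,C,\cap,\exists)\]
he obtained \NE-hardness and an infinity axiom, and he left its decidability open. This is the only unresolved entry in his table of complexities, and as far as we know it has remained unresolved. The logic is not covered by the decidability of the fluted fragment \cite{PST} or of the more recent adjacent fragment \cite{BKP}, since neither admits the atom $R(v_1,v_3,v_2)$.

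In this article we show that the logic is decidable, and we determine its complexity for every bound on the arity. Satisfiability is $2$-\NE-complete for the bounds three and four. It jumps to $4$-\NE-complete at five, and it stays there even if the arity is unbounded. Finite satisfiability is $2$-\NE-complete for the bound three, but undecidable from four on. A similar separation of the two problems is known for certain elementary modal logics \cite{MOW}.

The main idea is to regard a model as a tree of edge-coloured complete graphs which interact only through the degrees of their vertices. The sets of degree vectors that arise can be undecidable. We will show that they nevertheless have a rounding property: the entries of a vector that lie above a sufficiently wide gap can be replaced by $\infty$. This property passes from each level of the tree to the previous one, and it yields finite certificates for satisfiability.

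Several of our tools have precedents. The completion of infinite graphs using fresh vertices, and the counting argument which finds an unconstrained colour between two large classes, come from the study of two-variable logic with counting \cite{GOR,PH}. The spectra of that logic are semilinear \cite{KT,BKT}, and we prove a quantitative variant of this fact by means of a balancing argument familiar from graph detachments \cite{BR}. Our undecidability proof follows the encoding of Diophantine equations in \cite{BOPT}, where arithmetic is supplied by percentage quantifiers; see \cite{BLPT} for recent decidability results on two-variable logics with built-in arithmetic over finite structures. Further sources are credited where they are used.

\section{Algebraic presentation of the logic}

We recall the notions that we need from \cite{Jaakkola,JK}. Vocabularies consist of relation symbols of positive arity, and $A$ denotes the domain of a model $\mathfrak A$. For a set $\mathcal F$ of operators, the \textbf{terms} of $\GRA(\mathcal F)$ are built from relation symbols and the $0$-ary constants $\top,\bot$ using the operators in $\mathcal F$. A term $\cT$ has an arity $k$ and defines a relation $\llbracket\cT\rrbracket_{\mathfrak A}\subseteq A^k$. The relevant operators act on a $k$-ary relation $X$ as follows.
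\begin{enumerate}
\item[$\neg$)] $\neg X=A^k\setminus X$.
\item[$\cap$)] If $Y$ is also $k$-ary, then $X\cap Y$ is the usual intersection.
\item[$\exists$)] If $k\ge1$, then $\exists X=\{\overline a\mid \overline ab\in X\text{ for some }b\}$.
\item[$s$)] If $k\ge2$, then $sX=\{\overline acb\mid\overline abc\in X\}$.
\item[$E$)] If $k\ge2$, then $EX=\{\overline a\in X\mid a_{k-1}=a_k\}$.
\item[$C$)] If $k\ge1$ and $Y$ is unary, then $C(X,Y)=C(Y,X)=\{\overline a\in X\mid a_k\in Y\}$.
\end{enumerate}
In the remaining cases the unary operators return their argument and the binary ones return $\bot$. A term is \textbf{proper} if none of these remaining cases occurs in it. Every term can be simplified to an equivalent proper one. We use $\cup$, $\leftrightarrow$ and $\forall=\neg\exists\neg$ as abbreviations.

A term is (finitely) \textbf{satisfiable} if it defines a non-empty relation in some (finite) model. Since we can apply $\exists$ repeatedly, it suffices to consider $0$-ary terms. Since terms are first-order definable, it suffices to consider countable models, which for us include the finite ones. Arities are counted in unary in the length $|\cT|$ of a term. Note that no operator increases arity. We write $\exp_1(n)=2^n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$, and $k$-\NE\ is nondeterministic time $\exp_k(\poly(n))$.

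\section{The fragments and their complexities}

The following theorem, summarized in Table \ref{tab}, is our main result.

\begin{theorem}\label{main}
The following hold for both $\GRA(s,E,\neg,C,\cap,\exists)$ and $\GRA(s,E,\neg,\cap,\exists)$.
\begin{enumerate}
\item The satisfiability problem is $4$-\NE-complete. Hardness holds already over vocabularies of arity at most five.
\item Over vocabularies of arity at most three, and over those of arity at most four, the satisfiability problem is $2$-\NE-complete.
\item The finite satisfiability problem is $\Sigma^0_1$-complete, already over vocabularies of arity at most four. Over vocabularies of arity at most three it is $2$-\NE-complete.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
bound on arity & satisfiability & finite satisfiability\\
\hline
$2$ & \NE & \NE\\
$3$ & $2$-\NE & $2$-\NE\\
$4$ & $2$-\NE & $\Sigma^0_1$\\
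$5$ or more, or none & $4$-\NE & $\Sigma^0_1$\\
\hline
\end{tabular}
\caption{Each problem is complete for the class shown. The first row was known \cite{Jaakkola,GKV}, as such terms translate into the two-variable logic $\FOt$.}\label{tab}
\end{table}

Theorem \ref{main} combines Theorems \ref{upper4}, \ref{upper2}, \ref{lower2}, \ref{lower4} and \ref{undec}. We first observe that there is no need to distinguish between the two algebras. For a $(k+1)$-ary term $\cQ$ and a $k$-ary term $\cP$ let
\[\Cyl(\cQ,\cP):=\forall^k\bigl((\neg\cP\cup\forall\cQ)\cap(\cP\cup\neg\exists\cQ)\bigr).\]
This says that $\cQ$ holds of $\overline ab$ exactly when $\cP$ holds of $\overline a$.

\begin{lemma}\label{noC}
A $0$-ary term of $\GRA(s,E,\neg,C,\cap,\exists)$ can be converted in polynomial time into a proper term of $\GRA(s,E,\neg,\cap,\exists)$ which is satisfiable over the same domains. The maximum arity does not increase.
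\end{lemma}
\begin{proof}
Make the term proper and consider an innermost subterm $C(\cQ,\cP)$, where, say, $\cP$ is unary and $\cQ$ is $k$-ary. Take fresh symbols $U_i$ of arity $i$ for $1\le i\le k$. Add the conjuncts $\forall(U_1\leftrightarrow\cP)$ and $\Cyl(sU_{i+1},U_i)$ for $i<k$. They state that $U_i$ holds of a tuple exactly when $\cP$ holds of its last element. Replace the subterm by $\cQ\cap U_k$ and repeat.
\end{proof}

\section{Tables, graphs and spectra}

In this section we turn satisfiability into a problem about degrees in coloured graphs. Vectors have entries in $\N_\infty=\N\cup\{\infty\}$, where $\infty\cdot0=0$. The \textbf{support} of a vector is the set of its non-zero coordinates.

\begin{definition}
A \textbf{palette} is a finite set $\Gamma$ divided into \textbf{edge colours} and \textbf{loop colours}. It comes with an involution $\gamma\mapsto\bar\gamma$ which fixes every loop colour, and with a map from the loop colours to a finite set of \textbf{labels}. A \textbf{graph} on a non-empty countable set $A$ is a map $\chi:A^2\to\Gamma$ such that $\chi(b,a)=\overline{\chi(a,b)}$, and $\chi(a,b)$ is a loop colour if and only if $a=b$.
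\end{definition}

Throughout, $d\ge2$ is an upper bound on the number of colours and on the number of labels. We say that $a$ \textbf{sends} the colour $\chi(a,b)$ to $b$. For $X\subseteq A$, the vector $\deg(a,X)\in\N_\infty^\Gamma$ counts how often $a$ sends each colour into $X$, and $\deg(a)=\deg(a,A)$. The label of a vertex is the label of its loop. The \textbf{profile} of a graph is the vector which counts the vertices of each label. For $S\subseteq\N_\infty^\Gamma$, an \textbf{$S$-graph} is a graph in which $\deg(a)\in S$ for every $a$, and $\Prof(S)$ is the set of profiles of $S$-graphs.

Fix a proper $0$-ary term $\cT\in\GRA(s,E,\neg,\cap,\exists)$ and a bound $m$ on the arities of its symbols, where $2\le m\le|\cT|+4$. A \textbf{$k$-table} is a set of $k$-ary subterms of $\cT$ which, read as a truth assignment, respects $\top,\bot,\neg$ and $\cap$. (Unlike the tables of \cite{Jaakkola}, ours also record quantified subterms.) Let $\Gamma_0$ be the set of $0$-tables containing $\cT$, and let $\Gamma_1$ be the set of $1$-tables. For $2\le k\le m$ we define a palette $\Gamma_k$ whose set of labels is $\Gamma_{k-1}$. The conditions below range over the $k$-ary subterms $s\cP$ and $E\cP$ of $\cT$.
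\begin{enumerate}
\item An edge colour is a pair $(t,t')$ of $k$-tables such that $s\cP\in t\iff\cP\in t'$, $s\cP\in t'\iff\cP\in t$ and $E\cP\notin t\cup t'$. The involution maps it to $(t',t)$.
\item A loop colour is a pair $[t,\delta]$, where $\delta\in\Gamma_{k-1}$ and $t$ is a $k$-table such that $s\cP\in t\iff\cP\in t$ and $E\cP\in t\iff\cP\in t$. Its label is $\delta$.
\end{enumerate}
In both cases we say that the colour \textbf{contains} the terms in $t$. If there are $n_k$ subterms of arity $k$, then $|\Gamma_k|\le4^{n_k}+2^{n_k}|\Gamma_{k-1}|$. We can therefore take $d=m4^{|\cT|}$ for all these palettes.

A vector $u\in\N_\infty^{\Gamma_k}$ \textbf{fits} $\delta\in\Gamma_{k-1}$ if for every $(k-1)$-ary subterm $\exists\cP$ the following holds: $\delta$ contains $\exists\cP$ if and only if some member of the support of $u$ contains $\cP$. We next define the sets $\Coh_k\subseteq\N_\infty^{\Gamma_k}$ of \textbf{coherent} vectors. A vector is in $\Coh_1$ if it is non-zero and fits some member of $\Gamma_0$. For $k\ge2$, a vector is in $\Coh_k$ if its entries at loop colours sum to one and it fits the label of the unique loop colour in its support. Finally, the \textbf{spectra} of $\cT$ are
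\[\Spec_m=\Coh_m,\qquad\Spec_k=\Coh_k\cap\Prof(\Spec_{k+1})\quad(1\le k<m).\]

\begin{lemma}\label{spectra}
$\cT$ has a model on a countable set $A$ if and only if $\Spec_1$ contains a vector whose entries sum to $|A|$.
\end{lemma}
\begin{proof}
Given a colouring of $A^k$ by $\Gamma_k$ and a tuple $w\in A^{k-1}$, let $u_w$ be the vector which counts the colours of the tuples $wa$, $a\in A$.

In a model of $\cT$, let $t(w)$ be the table of the subterms that hold of $w$. Colour an element $a$ by $t(a)$, a tuple $wab$ with $a\ne b$ by $(t(wab),t(wba))$, and a tuple $waa$ by $[t(waa),\delta]$, where $\delta$ is the colour of $wa$. Every $u_w$ is coherent. For $w\in A^{k-1}$ with $k<m$, the colours of the tuples $wab$ form a graph on $A$ with profile $u_w$ and with $\deg(a)=u_{wa}$. Downward induction on $k$ gives $u_w\in\Spec_k$.

Conversely, colour $A$ according to a vector in $\Spec_1$, and colour the empty tuple by a member of $\Gamma_0$ which this vector fits. Suppose that $k<m$ and that $A^k$ has been coloured so that every $u_w$ is in $\Spec_k$. For each $w\in A^{k-1}$ take a $\Spec_{k+1}$-graph with profile $u_w$. After renaming its vertices, it is a graph on $A$ in which the label of $a$ is the colour of $wa$. Give $wab$ the colour of $(a,b)$ in this graph. When all levels have been coloured, let a relation symbol hold of those tuples whose colour contains it. The same equivalence then holds for all subterms by induction. The Boolean cases use the definition of a table, the cases $s$ and $E$ use the definition of $\Gamma_k$, and the case $\exists$ uses coherence.
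\end{proof}

We will use two closure properties of sets of vectors. Let $u^{\uparrow n}$ be obtained from $u$ by replacing every entry greater than $n$ by $\infty$.

\begin{definition}
Let $c\ge2$, and let $f:\N\to\N$ be non-decreasing with $f(x)\ge x$. A set $S$ of vectors is \textbf{$c$-determined} if membership of $u$ in $S$ depends only on the coordinatewise minimum $\min(u,c)$. It is \textbf{$f$-roundable} if $u^{\uparrow n}\in S$ whenever $n\ge2$ and $u\in S$ has no entry in the interval $(n,f(n)]$.
\end{definition}

A $c$-determined set is $cx$-roundable. The sets $\Coh_k$ are $2$-determined, and hence $f$-roundable for every $f$. Suppose that $S$ is $f$-roundable, $u\in S$ and $n\ge2$. Writing $f^i$ for the $i$-th iterate, one of the $d+1$ intervals $(f^i(n),f^{i+1}(n)]$ with $0\le i\le d$ contains no entry of $u$. Consequently
\begin{equation}\label{gap}
u^{\uparrow t}\in S\quad\text{for some $t$ with }n\le t\le f^d(n).
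\end{equation}

\section{Vocabularies of arbitrary arity}

Our goal in this section is to show that $\Prof$ preserves polynomial roundability, and to derive the general upper bound from this. We start with a finite description of possibly infinite graphs.

\begin{definition}
A \textbf{template} is a finite graph whose vertices are divided into a set $H$ of \textbf{hubs}, a set $F$ of \textbf{fixed} vertices and a set $R$ of \textbf{repeated} vertices. Each $a\in F\cup R$ has a \textbf{residual} $r_a\in\N_\infty^\Gamma$, supported on edge colours, and the following must hold.
\begin{enumerate}
\item[(T1)] For all $a,b\in F\cup R$, possibly equal, there is $\gamma$ with $r_a(\gamma)=r_b(\bar\gamma)=\infty$.
\item[(T2)] If $r_a(\gamma)>0$ for some $a\in F\cup R$, then $r_b(\bar\gamma)>0$ for some $b\in R$.
\end{enumerate}
The \textbf{target} of a hub $a$ is $\deg(a,H\cup F)+\infty\cdot\deg(a,R)$. The target of any other vertex $a$ is $\deg(a,H\cup\{a\})+r_a$. In an \textbf{$S$-template} all targets belong to $S$. The \textbf{profile} of a template counts labels, with each repeated vertex counted infinitely often. Its \textbf{size} is the maximum of the number of vertices and the finite entries of the targets.
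\end{definition}

\begin{lemma}\label{unfold}
The profile of an $S$-template belongs to $\Prof(S)$.
\end{lemma}
\begin{proof}
Replace each repeated vertex by infinitely many copies. Keep the loops and the edges incident with hubs, and erase all other edges. Let $W$ be the resulting set of non-hubs. It suffices to colour the edges inside $W$ so that $\deg(a,W\setminus\{a\})=r_a$ for every $a\in W$.

Enumerate in one sequence all pairs of distinct members of $W$ and all triples $(a,\gamma,i)$ with $a\in W$, $i\in\N$ and $i\le r_a(\gamma)$. When we reach a pair that is still uncoloured, we colour it using (T1). When we reach $(a,\gamma,i)$, we join $a$ by $\gamma$ to untouched copies of the vertex $b$ from (T2), until $a$ sends $\gamma$ into $W$ at least $i$ times. Untouched copies exist, since only finitely many edges inside $W$ have been coloured so far. No vertex ever exceeds its residual, and in the limit every vertex attains it.
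\end{proof}

The next lemma is the heart of the decidability proof. Its difficulty is that different vertices may have to be rounded at different thresholds, while the number of times that we iterate $f$ must not depend on the number of vertices.

\begin{lemma}\label{core}
Let $S$ be $f$-roundable and $n\ge2$. There is a number $N$, depending only on $f$, $d$ and $n$, with the following property. For every $S$-graph $\chi$ on $A$ and every $K_0\subseteq A$ with $|K_0|\le n$, there are a set $K$ with $K_0\subseteq K\subseteq A$ and $|K|\le N$, and an $S$-template of size at most $N$. The profile of this template is $\infty$ at the labels that occur in $A\setminus K$, and it agrees with the profile of $\chi$ elsewhere. Moreover:
\begin{enumerate}
\item[(a)] if $f(x)=x^D$ with $D\ge2$, then $N\le n^{D^{2^{4d}}}$;
\item[(b)] if $f(x)=Bx$ with $B\ge2$, then $N\le(Bn)^{2^{O(d^2)}}$.
\end{enumerate}
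\end{lemma}
\begin{proof}
Let $g=f^d$. To \emph{round a vertex $a$ above $x$} means to choose, by \eqref{gap}, a threshold $t\in[x,g(x)]$ such that $u_a:=\deg(a)^{\uparrow t}\in S$. We then put $I_a=\{\gamma\mid u_a(\gamma)=\infty\}$. Thus $a$ sends every colour in $I_a$ more than $x$ times, and every other colour at most $g(x)$ times.

\medskip\noindent\emph{Step 1: enlarging a finite set.}
Let $L\subseteq A$ with $|L|\le x$, where $x\ge2$. We will define sets $L\subseteq H\subseteq L^+$. Round every $a\notin L$ above $x$, and group these vertices according to $I_a$. Let $H$ be the union of $L$ and all groups with at most $2dg(x)+1$ members. Then
\[|H|\le h:=x+2^d(2dg(x)+1).\]

\emph{Claim 1. For all $a,b\notin H$ there is $\gamma\in I_a$ with $\bar\gamma\in I_b$.}

Take $q=2dg(x)+2$ vertices from the group of $a$ and $q$ vertices from the group of $b$. They give at least $q(q-1)$ pairs $(a',b')$ with $a'\ne b'$. At most $qdg(x)$ of these have $\chi(a',b')\notin I_a$, and at most $qdg(x)$ have $\chi(b',a')\notin I_b$. Some pair remains, which proves the claim.

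Now put $M_0=h$ and $M_{j+1}=h(1+dg(M_j))$. Let $\mathcal D_j$ be the family of those $I\subseteq\Gamma$ for which some $a\in H$ sends every colour in $I$ more than $M_j$ times. These families decrease, so $\mathcal D_j=\mathcal D_{j+1}$ for some $j\le2^d$. Round every $a\in H$ above $M_j$, discarding any earlier rounding of $a$, and let
\[L^+=H\cup\{b\mid\chi(a,b)\notin I_a\text{ for some }a\in H\}.\]
Then $|L^+|\le M_{j+1}\le x^+$, where $x^+:=M_{2^d+1}$. The finite entries of all the vectors $u_a$ are also at most $x^+$.

\emph{Claim 2. For all $a\in H$ and $\gamma\in I_a$ there are $a'\in H$ and $b\notin L^+$ with $I_a\subseteq I_{a'}$ and $\chi(a',b)=\gamma$.}

Indeed, $I_a\in\mathcal D_j=\mathcal D_{j+1}$, so some $a'\in H$ sends every colour in $I_a$ more than $M_{j+1}$ times. The claim follows because $M_{j+1}\ge g(M_j)$ and $M_{j+1}\ge|L^+|$.

\medskip\noindent\emph{Step 2: choosing $K$.}
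Put $L_0=K_0$ and $x_0=n$, and use Step 1 to define $L_{i+1}=L_i^+$ and $x_{i+1}=x_i^+$. Let $\Phi(L)$ be the set of edge colours that occur inside $A\setminus L$. These sets decrease along the sequence, so $\Phi(L_i)=\Phi(L_{i+1})$ for some $i\le d$. Fix $L=L_i$, $K=L_{i+1}$ and $\Phi=\Phi(L)=\Phi(K)$. From now on $H$, $u_a$ and $I_a$ refer to this application of Step 1.

For $a\notin H$ let $r_a=u_a-\deg(a,H\cup\{a\})$. This vector is $\infty$ on $I_a$, and elsewhere it agrees with $\deg(a,A\setminus(H\cup\{a\}))$. A colour in $I_a$ is sent by $a$ more than $x_i\ge\max(2,|L|)$ times, so it is an edge colour and belongs to $\Phi(L)$. Hence the support of $r_a$ is contained in $\Phi$.

\medskip\noindent\emph{Step 3: the template.}
The hubs are $H$ and the fixed vertices are $K\setminus H$, coloured as in $\chi$ and with the residuals just defined. The repeated vertices are copies of vertices $b\notin K$. A copy inherits from $b$ its loop, its edges to $H$ and its residual. We take the following copies.
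\begin{enumerate}
\item[(i)] For each label that occurs outside $K$, a copy of some $b\notin K$ with this label.
\item[(ii)] For each $\gamma\in\Phi$, a copy of some $b\notin K$ which sends $\gamma$ into $A\setminus K$. Note that $r_b(\gamma)>0$.
\item[(iii)] For each $a\in H$ and $\gamma\in I_a$, a copy of the vertex $b$ from Claim 2, with the colours of its edges to $a$ and $a'$ interchanged.
\end{enumerate}
The remaining edges are coloured arbitrarily. Claim 1 gives (T1), and (ii) gives (T2) because $\Phi$ is closed under the involution.

An interchange does not alter $\deg(b,H)$, so the target of a fixed vertex $b$, or of a copy of $b$, is $u_b$. Consider then the hubs. In $\chi$, a hub $a$ sends only colours from $I_a$ into $A\setminus K$. The interchange in (iii) preserves this property: afterwards $a$ sends $\gamma\in I_a$, and $a'$ sends $\chi(a,b)\in I_a\subseteq I_{a'}$. Thanks to (iii), the colours that $a$ sends to repeated vertices are exactly those in $I_a$. Every other colour is sent by $a$ only into $K$, just as in $\chi$. Hence the target of $a$ is $u_a$.

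We have obtained an $S$-template, and by (i) it has the required profile. It has at most $|K|+2d+d|H|$ vertices, so $N=4d\,x_{d+1}$ bounds its size.

\medskip\noindent\emph{Step 4: the bounds.}
In case (a) we have $g(x)=x^e$ with $e=D^d\ge2^d\ge2d$. Then $h\le x^{4e}$ and $M_{j+1}\le M_j^{4e}$, and also $N\le x_{d+1}^{4e}$. Thus $N$ is at most the result of raising $n$ to the power $4e\le D^{2^d}$ a total of $(2^d+2)(d+1)+1\le2^{3d}$ times. In case (b) we have $g(x)=B^dx$. Then $h\le(Bx)^{O(d)}$ and $M_{j+1}\le(Bx)^{O(d)}M_j$, so $Bx^+\le(Bx)^{O(d2^d)}$. Iterating this $d+1$ times gives the claim.
\end{proof}

\begin{corollary}\label{round}
Let $S$ be $x^D$-roundable with $D\ge2$, and let $D'=D^{2^{5d}}$. If $n\ge2$ and $v\in\Prof(S)$ has no entry in $(n,n^{D'}]$, then $v^{\uparrow n}$ is the profile of an $S$-template of size at most $n^{D'}$. In particular, $\Prof(S)$ is $x^{D'}$-roundable.
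\end{corollary}
\begin{proof}
Take an $S$-graph with profile $v$, and let $K_0$ consist of the vertices whose label occurs at most $n$ times. Then $|K_0|\le dn\le n^d$, so Lemma \ref{core}(a) applies with $N\le n^{D'}$. Every other label occurs more than $n^{D'}\ge|K|$ times, and hence outside $K$. Thus the template has profile $v^{\uparrow n}$. The last claim follows from Lemma \ref{unfold}.
\end{proof}

\begin{theorem}\label{upper4}
The satisfiability problem for $\GRA(s,E,\neg,C,\cap,\exists)$ is in $4$-\NE.
\end{theorem}
\begin{proof}
By Lemmas \ref{noC} and \ref{spectra} we have to decide whether $\Spec_1\ne\varnothing$. Let $D_k=2^{2^{5d(m-k)}}$. By Corollary \ref{round} and downward induction, $\Spec_k$ is $x^{D_k}$-roundable. Put $N_1=2^{D_1^d}$ and $N_{k+1}=N_k^{D_k}$. Since $d=2^{O(|\cT|)}$, we have $N_m\le\exp_4(O(|\cT|))$.

The algorithm guesses non-empty sets $U_k\subseteq\Coh_k$, for $1\le k\le m$, of vectors whose finite entries are at most $N_k$. For every $k<m$ and $v\in U_k$ it also guesses a $U_{k+1}$-template with profile $v$ and size at most $N_{k+1}$. As $|U_k|\le(N_k+2)^d$, all of this can be written down and checked in time $\exp_4(O(|\cT|))$.

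If the checks succeed, then $U_k\subseteq\Spec_k$ by Lemma \ref{unfold} and downward induction. Conversely, if $\Spec_1\ne\varnothing$, then by \eqref{gap} with $n=2$ it contains a vector whose finite entries are at most $N_1$. Let $U_1$ consist of this vector. Given $U_k\subseteq\Spec_k$, Corollary \ref{round} with $n=N_k$ provides a suitable $\Spec_{k+1}$-template for each $v\in U_k$. We let $U_{k+1}$ be the set of all targets of these templates.
\end{proof}

\section{Vocabularies of arity at most four}

For arity four we will save two exponentials. One is saved because $\Spec_2$ turns out to be linearly roundable, and the other because templates can be written down succinctly. Both facts rest on the following version of the balancing technique used for detachments, see \cite{BR}.

\begin{lemma}\label{balance}
The edges of a finite graph can be recoloured so as to achieve either of the following.
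\begin{enumerate}
\item For two given vertices $a\ne a'$ with the same loop colour, $\deg(a)$ and $\deg(a')$ differ by at most one in each coordinate. Their sum and all other degree vectors are unchanged.
\item For given disjoint classes of vertices, each with a common loop colour, every entry of $\deg(a)$ is the floor or the ceiling of its original mean over the class of $a$. Degree vectors outside the classes are unchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
Form a multigraph whose nodes are the edge colours. For each $b\ne a,a'$ it has an edge joining $\chi(a,b)$ and $\chi(a',b)$, and it has one further edge joining $\chi(a,a')$ and $\chi(a',a)$. By Euler's theorem it has an orientation in which in-degree and out-degree differ by at most one at every node. For each edge, let $a$ send the colour at the tail and $a'$ the colour at the head. This keeps or interchanges the two edges at each $b$, and keeps or reverses the edge between $a$ and $a'$. The first claim follows.

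For the second, apply the first as long as two vertices of one class differ by at least two in some coordinate. Each application preserves the sum over every class and decreases the sum of the squares of all entries.
\end{proof}

The first step above the last level is a variant of the small substructure property of $\FOt$ due to Kiero\'nski and Otto \cite{KO}.

\begin{lemma}\label{threshold}
$\Spec_{m-1}$ is $c$-determined for $c=d(d+1)^2$.
\end{lemma}
\begin{proof}
In a $\Coh_m$-graph on $A$, let $X$ be the set of vertices with a given loop colour, and suppose that $|X|\ge2$. We show that the size of $X$ can be changed to any $x\in\N_\infty$ with $x\ge(d+1)^2$.

Fix $b\in X$. Choose $Z\subseteq A\setminus X$ with $|Z|\le d$ into which $b$ sends every colour that it sends into $A\setminus X$. Choose $X_0\subseteq X$ with $|X_0|\le d^2$ into which each member of $Z$ sends every colour that it sends into $X$. Delete $X\setminus X_0$ and add a set $Y$ of $x-|X_0|\ge2d+1$ new vertices with the loop colour of $b$. Join each of them to $Z$ in the way $b$ was joined. Let every surviving vertex $a\notin Z$ send into $Y$ exactly those colours that it sent into $X\setminus\{a\}$. Finally, let $\gamma_1,\dots,\gamma_r$ be the colours that $b$ sent into $X\setminus\{b\}$. Identify $Y$ with a cyclic group, let each $y$ send $\gamma_i$ to $y+i$, and give the remaining pairs in $Y$ the colour $\gamma_1$ in either direction.

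The surviving vertices keep the supports of their degree vectors. A new vertex sends all colours that $b$ sent, and only colours that some member of $X$ sent. All members of $X$ have the same label, so the new degree vectors are coherent.

If a label occurs at least $c$ times, then one of the loop colours with this label occurs at least $(d+1)^2$ times. By shrinking the other such classes to at most $(d+1)^2$ vertices and resizing this one, we can give the label any multiplicity that is at least $c$, without affecting other labels. Hence $\Prof(\Coh_m)$ is $c$-determined, and so is its intersection with $\Coh_{m-1}$.
\end{proof}

For the next level we need semilinearity, as in \cite{KT}, with explicit bounds. Fix $c\ge2$ and put $\ell=2cd+1$. The \textbf{type} of a vertex $a$ is $\tau_a=\min(\deg(a),c)$. Two finite graphs are \textbf{similar} if every type occurs either equally often in both or at least $\ell$ times in both. The \textbf{loop vector} of a graph counts the vertices of each loop colour. For a finite set $P$ of vectors, $\N P$ is the set of its non-negative integer combinations.

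\begin{lemma}\label{linear}
For every finite graph $\chi$ there is a set $\mathbf b+\N P$ which contains the loop vector of $\chi$ and consists of loop vectors of graphs similar to $\chi$. The entries of $\mathbf b$ and of the members of $P$ are natural numbers bounded by $(cd)^{O(d^2)}$.
\end{lemma}
\begin{proof}
Let $V$ be the set of vertices. Call a type \emph{frequent} if it occurs at least $\ell$ times, and let $Z$ be the set of vertices whose type is not frequent. Choose $K\supseteq Z$ which contains $\ell$ vertices of each frequent type and, for all $a\in Z$ and $\gamma$, at least $\tau_a(\gamma)$ vertices to which $a$ sends $\gamma$. We can ensure that $|K|\le\ell(c+1)^d(cd+1)$.

A colour $\gamma$ is \emph{open for $\tau$} if $\tau(\gamma)=c$, and it is \emph{open} if it is open for some frequent type. For frequent types $\tau,\tau'$, possibly equal, there is a \emph{default colour} $\gamma$ such that $\gamma$ is open for $\tau$ and $\bar\gamma$ is open for $\tau'$. This follows by counting as in Claim 1, since $\ell(\ell-1)>2\ell d(c-1)$.

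The \emph{demand} of $a\notin Z$ is $\rho_a=\max(0,\tau_a-\deg(a,Z\cup\{a\}))$. Consider a finite set $V'$ which consists of $K$ and of any number of copies, possibly none, of each vertex in $V\setminus K$. Let $\rho$ be the sum of the demands over $V'\setminus Z$. We call $V'$ \emph{feasible} if for every edge colour $\gamma$ such that $\bar\gamma$ is not open,
\begin{equation}\label{feasible}
\rho(\gamma)\le\rho(\bar\gamma)\ \text{ if }\gamma\ne\bar\gamma,\qquad\rho(\gamma)\text{ is even if }\gamma=\bar\gamma.
\end{equation}
The set $V$ itself is feasible. Indeed, if $\bar\gamma$ is not open, then $\rho(\bar\gamma)$ is exactly the number of ordered pairs of colour $\bar\gamma$ in $V\setminus Z$. This number is at least $\rho(\gamma)$, and it is even if $\gamma=\bar\gamma$.

We claim that every feasible $V'$ carries a graph in which each vertex has the type of its original. Such a graph is similar to $\chi$. Copy the loops and the edges incident with $Z$. By the choice of $K$, the vertices of $Z$ keep their types. Divide $V'\setminus Z$ into classes according to the intended types, and give each of its vertices $a$ exactly $\rho_a(\gamma)$ stubs of colour $\gamma$. Match stubs of colour $\gamma$ with stubs of colour $\bar\gamma$ as far as possible. Each matched pair \emph{requests} one edge of colour $\gamma$ from the class of the first stub to the class of the second. If a stub of colour $\gamma$ is left over, then $\bar\gamma$ is open by \eqref{feasible}. Such a stub requests an edge of colour $\gamma$ from its class to some class for whose type $\bar\gamma$ is open.

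Between two classes of sizes $n,n'\ge\ell$, at most $cd(n+n')\le nn'$ edges are requested. Inside a class of size $n$, at most $cdn\le\binom n2$ are requested. We can therefore place the requested edges on distinct pairs, paying attention only to the classes. All remaining pairs receive default colours. Now the mean of $\deg(a)(\gamma)$ over the class of $\tau$ is exactly $\tau(\gamma)$ if $\gamma$ is not open for $\tau$, and it is at least $c$ otherwise. Lemma \ref{balance}(2) completes the proof of the claim.

Feasibility and the loop vector depend only on how many copies there are with each combination of loop colour and demand. These are at most $d(c+1)^d$ unknowns. After adding slack variables, \eqref{feasible} becomes a system of at most $d$ linear equations over $\N$. We make it homogeneous by multiplying the constant terms by a new unknown $z$. In each equation the absolute values of the coefficients then sum to at most $\alpha=(cd)^{O(d)}$. Pottier's theorem \cite{Pottier} states that every solution over $\N$ of such a homogeneous system is a sum of solutions of $1$-norm at most $(1+\alpha)^d$. Decompose in this way the solution given by $V$, in which $z=1$. The unique summand with $z=1$, together with $K$, gives $\mathbf b$, and the other summands give $P$.
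\end{proof}

To apply these lemmas to templates, we \textbf{tag} the colour of each pair $(a,b)$ with the parts, $H$, $F$ or $R$, that contain $a$ and $b$. The involution exchanges the two tags. This gives a graph over a palette of at most $9d$ colours, whose degree vectors we denote by $\deg^*$. Conversely, a graph over this palette arises by tagging whenever all colours sent by any one vertex have the same first tag. The target of $a$ is determined by $\deg^*(a)$ and $r_a$, where we put $r_a=0$ for hubs.

\begin{definition}
A set $S$ of vectors is \textbf{$q$-convex} if it can be divided into at most $q$ parts so that any $u,v$ in the same part have the same infinite coordinates and satisfy $(u+v)/2\in S$.
\end{definition}

A $c$-determined set is $(c+3)^d$-convex. To see this, record each entry that is below $c$, and record for each other entry whether it is even, odd or infinite.

\begin{lemma}\label{convex}
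If $S$ is $c$-determined, then $\Prof(S)$ is $Bx$-roundable and $q$-convex for some $B,q\le2^{\poly(d,\log c)}$.
\end{lemma}
\begin{proof}
We first show that every $v\in\Prof(S)$ lies in a set $\mathbf b+\N P\subseteq\Prof(S)$, where only $\mathbf b$ may have infinite entries and all finite entries are at most $B_0=(cd)^{O(d^2)}$.

Apply Lemma \ref{core} to an $S$-graph with profile $v$, letting $K_0$ be the set of vertices whose label occurs finitely often. We obtain an $S$-template with profile $v$. Consider any graph similar to its tagged graph. Choose a type-preserving map from the new vertices to the old ones, whose range includes a set of at most $d$ repeated vertices that witness (T2). This is possible because $\ell\ge d$. Copy the residuals along this map. The result is a template. It is an $S$-template, since the type and the residual of a vertex determine $\min(u,c)$ for its target $u$. Its profile is infinite at the same labels as $v$, and its other entries are sums of entries of the loop vector. The desired set is now given by Lemma \ref{linear}, applied with $9d$ colours.

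Let $B=B_0(1+(B_0+1)^d)$, and suppose that $v=\mathbf b+\sum_{\mathbf p\in P}\lambda_{\mathbf p}\mathbf p$ has no entry in $(n,Bn]$. Let all coefficients $\lambda_{\mathbf p}$ greater than $n$ tend to infinity. Entries that are at most $n$ are unaffected. Finite entries greater than $Bn$ tend to infinity, since $|P|\le(B_0+1)^d$. Thus $v^{\uparrow n}$ is a coordinatewise limit of members of $\Prof(S)$. As $S$ is $c$-determined, being an $S$-graph is a first-order property of countable structures. The compactness and L\"owenheim--Skolem theorems give $v^{\uparrow n}\in\Prof(S)$.

By a theorem of Eisenbrand and Shmonin \cite{ES}, if $P\subseteq\mathbb Z^d$ has entries of absolute value at most $B_0$, then every member of $\N P$ lies in $\N P'$ for some $P'\subseteq P$ with $|P'|\le2d\log_2(4dB_0)$. Choose such a representation for every $v\in\Prof(S)$. Divide $\Prof(S)$ according to $\mathbf b$, $P'$ and the parities of the coefficients. There are $2^{\poly(d,\log c)}$ parts, and the mean of two vectors in one part lies in $\mathbf b+\N P'$.
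\end{proof}

The \textbf{kind} of a vertex $a$ of a template is the pair $(\deg^*(a),r_a)$. The \textbf{summary} of a template lists the kinds that occur and their multiplicities, with all numbers in binary. The targets and the profile can be computed from the summary in polynomial time.

\begin{lemma}\label{summary}
\begin{enumerate}
\item If $S$ is $q$-convex, then for every $S$-template there is an $S$-template with the same profile, no greater size and at most $q4^{10d}$ kinds.
\item Given a palette and a list of kinds with multiplicities, deciding whether the list is the summary of a template is in \textsc{NP}.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, sort the vertices by the part of $S$ that contains their target, and by whether each entry of their kind is zero, odd, positive and even, or infinite. There are at most $q4^{10d}$ sorts. Suppose that two vertices have the same sort but different kinds. They have the same tagged loop colour, so Lemma \ref{balance}(1) applies to them in the tagged graph. By parity, it gives both of them exactly the mean of their degree vectors. Give both also the mean of their residuals. Supports and infinite coordinates do not change, so the tags, (T1), (T2) and the profile are preserved. The two new targets are the mean of the old ones, and hence they belong to $S$ and do not increase the size. The sum, over all vertices, of the squares of the finite entries of their kinds has decreased. Thus repeating this step leads to a template with at most one kind of each sort.

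For the second claim, let the degree vectors in the list be $w_1,\dots,w_r$, with multiplicities $n_1,\dots,n_r$. We check directly the conditions on residuals, and that each $w_i$ has exactly one loop and a single first tag. Then we guess natural numbers $e_{ij\gamma}$, for $i\le j$ and tagged edge colours $\gamma$, and check that
\[\sum_\gamma e_{ij\gamma}=n_in_j\ \ (i<j),\qquad\sum_\gamma e_{ii\gamma}=\binom{n_i}2,\qquad\sum_{j\ge i}e_{ij\gamma}+\sum_{j\le i}e_{ji\bar\gamma}=n_iw_i(\gamma).\]
Given a template, we obtain such numbers by ordering its vertices kind by kind and counting the colours of the pairs $a<b$. Conversely, given the numbers, colour the pairs in any way that agrees with them. The mean degree vector of the $i$-th class is then the integer vector $w_i$, and Lemma \ref{balance}(2) yields the required graph.
\end{proof}

\begin{theorem}\label{upper2}
For $\GRA(s,E,\neg,C,\cap,\exists)$, satisfiability over vocabularies of arity at most four and finite satisfiability over vocabularies of arity at most three are in $2$-\NE.
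\end{theorem}
\begin{proof}
Let $c=d(d+1)^2$, and note that $2^{\poly(d)}$ is doubly exponential in $|\cT|$.

First let $m=4$. By Lemma \ref{threshold}, $\Spec_3$ is $c$-determined. Membership of $u$ in $\Spec_3$ can therefore be verified by checking coherence and guessing a $\Coh_4$-graph with profile $\min(u,c)$, which has at most $cd$ vertices. By Lemma \ref{convex}, $\Spec_2$ is $Bx$-roundable and $q$-convex with $B,q\le2^{\poly(d)}$. Here we subdivide the parts by support, so that taking means also preserves coherence.

The algorithm guesses the summary of a template over $\Gamma_2$ whose profile is in $\Coh_1$. For each target $u$ of this template, it checks that $u\in\Coh_2$ and guesses the summary of a template over $\Gamma_3$ with profile $u$. It verifies all summaries using Lemma \ref{summary}(2), and it verifies that the targets of the templates over $\Gamma_3$ are in $\Spec_3$. By Lemma \ref{unfold}, success implies that $\Spec_1\ne\varnothing$.

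Conversely, suppose that some $\Spec_2$-graph has a coherent profile. Lemma \ref{core}(b) with $K_0=\varnothing$ and $n=2$ gives a $\Spec_2$-template of size at most $N=(2B)^{2^{O(d^2)}}$. Its profile has the same support as that of the graph, so it is coherent. Each of its targets $u$ is the profile of a $\Spec_3$-graph in which at most $dN$ vertices have a label that occurs finitely often. Taking these vertices as $K_0$, we get a $\Spec_3$-template with profile $u$ and size at most $(cdN)^{2^{O(d^2)}}$. All these sizes have $2^{\poly(d)}$ bits, and by Lemma \ref{summary}(1) we may assume that each template has at most $2^{\poly(d)}$ kinds. Hence there is a successful run of length $2^{\poly(d)}$.

Now let $m=3$, so that $\Spec_2$ is $c$-determined. If $\cT$ has a finite model, then there is a finite $\Spec_2$-graph with a coherent profile. By Lemma \ref{linear} there is a similar graph with loop vector $\mathbf b$, and thus with at most $2^{\poly(d)}$ vertices. It realizes the same types, so it is again a $\Spec_2$-graph with a coherent profile. By Lemma \ref{spectra}, $\cT$ has a model of at most doubly exponential size, which can be guessed and checked.
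\end{proof}

\section{Lower bounds}

We say that a condition on structures is \textbf{$m$-expressible} if there is a $0$-ary term of $\GRA(s,E,\neg,\cap,\exists)$, with symbols of arity at most $m$, such that a structure satisfies the condition if and only if it can be expanded to a model of the term. Such conditions are closed under conjunction. All terms below can be constructed in polynomial time. For a binary relation $R$ we write $R(a)=\{b\mid(a,b)\in R\}$.

\begin{lemma}\label{local}
\begin{enumerate}
\item Every sentence of $\FOt$ with equality, over unary and binary symbols, is $2$-expressible.
\item Let $\Psi(X_1,\dots,X_r)$ be an $m$-expressible condition on unary relations. Then the condition ``$\Psi(R_1(a),\dots,R_r(a))$ holds for every $a\in G$'' is $(m+1)$-expressible.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, introduce for every subformula $\psi$ a binary symbol $R_\psi$, intended to hold of the pairs $(x,y)$ that satisfy $\psi$. If $\psi$ is $R(x,y)$, $R(y,x)$ or $x=y$, state that $R_\psi$ equals $R$, $sR$ or $E(R_\psi\cup\neg R_\psi)$, respectively. Boolean connectives are treated in the same way. If $\psi$ is $P(x)$, $R(x,x)$ or $\exists y\,\theta$, use $\Cyl(R_\psi,\cP)$, where $\cP$ is $P$, $\exists ER$ or $\exists R_\theta$. The symmetric cases use $sR_\psi$ and $sR_\theta$. Finally, assert $\forall\forall R_\varphi$ for the given sentence $\varphi$.

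For the second claim, take a proper term for $\Psi$. We may assume that it does not contain $\top$ or $\bot$, since $\top$ is equivalent to $\exists(X_1\cup\neg X_1)$. Replace $X_i$ by $R_i$, and replace every other symbol by a fresh one whose arity is greater by one. Each $k$-ary subterm $\cP$ becomes a $(k+1)$-ary term $\cP'$. By properness, no operator touches the new first coordinate. Hence $\cP'$ holds of $a\overline b$ if and only if $\cP$ holds of $\overline b$ in the structure obtained by fixing the first argument of every relation to $a$. If $\cT'$ is the resulting unary term, then $\forall(\neg G\cup\cT')$ is as required.
\end{proof}

We refer to the second construction as \textbf{localization}. By the first claim, any set $\{b\mid\psi(a,b)\}$ with $\psi\in\FOt$ can serve as $R_i(a)$. Examples are the set of predecessors of $a$ and a set that does not depend on $a$.

\begin{lemma}\label{arith}
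For fixed $k\in\N$, the condition $|X|=k$ is $2$-expressible. The conditions $|X|=|Y|$ and $|Z|=|X|+|Y|$ are $3$-expressible. The condition $|Z|=|X|\cdot|Y|$ is $4$-expressible.
\end{lemma}
\begin{proof}
We can say in $\FOt$ that $X$ is the disjoint union of $k$ auxiliary singletons. By localization, arity three suffices to say that every element of a given set has exactly $k$ successors, or exactly $k$ predecessors. We can thus assert a bijection between $X$ and $Y$. For addition, split $Z$ into two parts and use two bijections. For multiplication, take a relation $R\subseteq X\times Z$ in which every element of $Z$ has exactly one predecessor. Then require by localization that $|R(a)|=|Y|$ for every $a\in X$.
\end{proof}

We next represent doubly exponential numbers by binary relations, in the manner of \cite{PST}. Let $p\ge1$ and $n=\exp_2(p)$. Using $p$ unary symbols, give each element $b$ a \textbf{position} $\mathrm{pos}(b)\in[0,2^p)$. A sentence of $\FOt$ of size polynomial in $p$ says that every position occurs, and we assume this from now on. A binary relation $W$ is a \textbf{counter} if $W(a,b)$ depends only on $a$ and $\mathrm{pos}(b)$. In that case $W[a]\in[0,n)$ is the number whose $i$-th bit is one if and only if $W(a,b)$ holds for the elements $b$ of position $i$.

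For fixed $a$, the counter property is a statement of $\FOt$ about the set $W(a)$ and the positions. For a given position $i$, the statements $W[a]=0$, $W[a]+2^i<n$ and $W'[a]=W[a]+2^i$ are likewise sentences of $\FOt$ of polynomial size about $W(a)$ and $W'(a)$. For instance, adding $2^i$ flips bit $j$ exactly when $j\ge i$ and all bits in $[i,j)$ are one. By localization, arity three suffices to impose these statements, or their negations, on the elements of a given set.

The numbers of two different elements can be compared in the following one-sided way. The proof is the standard nondeterministic communication protocol for inequality.

\begin{lemma}\label{match}
Let $W,W'$ be counters and $\psi\in\FOt$. The condition ``for all $a,b$, if $W[a]=W'[b]$ then $\psi(a,b)$'' is $3$-expressible.
\end{lemma}
\begin{proof}
Use $p+1$ fresh binary symbols to give every pair $(a,b)$ a position $j(a,b)$ and a bit $\beta(a,b)$. Whenever $\psi(a,b)$ fails, require that bit $j(a,b)$ of $W[a]$ is $\beta(a,b)$, and that the same bit of $W'[b]$ is not $\beta(a,b)$. Such $j$ and $\beta$ exist exactly when the condition holds. The first requirement is the localization at $a$ of
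\[\forall y\forall z\,\bigl((\neg\psi(a,y)\land\mathrm{pos}(z)=j(a,y))\to(W(a,z)\leftrightarrow\beta(a,y))\bigr),\]
and the second is a similar localization at $b$.
\end{proof}

\begin{lemma}\label{index}
There is a $3$-expressible condition, of size polynomial in $p$, which forces a set $Q=\{q_0,\dots,q_{n-1}\}$ and a counter $W$ with $W[q_j]=j$. It can be satisfied on every domain with at least $2n$ elements.
\end{lemma}
\begin{proof}
We use a binary tree, as is usual with counting quantifiers \cite{GOR}. Give the members of a set of nodes levels in $[0,2^p]$, using $p+1$ unary symbols, and let edges lead only from one level to the next. Require a unique node of level $0$, exactly two children for each node of level below $2^p$, and exactly one parent for each node of positive level. The set $Q$ of nodes of level $2^p$ then has exactly $n$ elements. By Lemma \ref{match} we can require that $W[a]=W[b]$ implies $a=b$ on $Q$. Then $a\mapsto W[a]$ is a bijection from $Q$ to $[0,n)$.
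\end{proof}

We reduce from the following problem, which is $k$-\NE-hard by the standard encoding of computations as tilings (see \cite[Section 6.1]{BGG}). The input is a finite set of tiles, with horizontal and vertical matching constraints, and a sequence of $p$ tiles. The question is whether the square of side $N=\exp_k(p)$ has a tiling whose first row begins with this sequence.

An \textbf{$N$-grid} is a set $\{g_0,\dots,g_{N^2-1}\}$ with the relations $\Suc_1$ and $\Suc_N$, where $\Suc_k$ consists of all pairs $(g_i,g_{i+k})$. Over an $N$-grid, the existence of a tiling is expressed by a sentence of $\FOt$ of polynomial size with auxiliary unary symbols. Indeed, the first row consists of the elements without a $\Suc_N$-predecessor. The first column is the unique set which is invariant under $\Suc_N$ and meets the first row exactly in $g_0$, the element without a $\Suc_1$-predecessor. Vertical neighbours are given by $\Suc_N$, and horizontal neighbours by those pairs in $\Suc_1$ whose second member is not in the first column. It therefore suffices to construct a satisfiable condition that forces an $N$-grid.

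\begin{theorem}\label{lower2}
Over vocabularies of arity at most three, satisfiability and finite satisfiability for $\GRA(s,E,\neg,\cap,\exists)$ are $2$-\NE-hard.
\end{theorem}
\begin{proof}
Let $N=\exp_2(p)$, and use Lemma \ref{index} with $p+1$ in place of $p$, so that $n=N^2$. For $k\in\{1,N\}$ define $Q_k=\{a\in Q\mid W[a]+k<n\}$, and take a counter $W_k$ with $W_k[a]=W[a]+k$ on $Q_k$. Require that $\Suc_k\subseteq Q_k\times Q$ and that every element of $Q_k$ has exactly one successor. Using Lemma \ref{match}, require that $W_k[a]=W[b]$ implies $\Suc_k(a,b)$ for $a\in Q_k$ and $b\in Q$. This makes $Q$ an $N$-grid, and all the conditions can be satisfied on a finite domain.
\end{proof}

For arity five we localize Lemma \ref{arith}. For all $a$ in a given set, we can then impose any fixed equation between polynomials with natural coefficients in cardinalities such as $|R(a)|$, $|R^{-1}(a)|$ and $|X|$. Intermediate values are represented by auxiliary sets, which exist whenever the domain is infinite. In the last step of the following proof we use the fact that some $0$-$1$ matrices are determined by their row and column sums \cite{Ryser}. Rigidity of this kind has also been used for hardness proofs in discrete tomography \cite{CD}.

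\begin{theorem}\label{lower4}
Over vocabularies of arity at most five, satisfiability for $\GRA(s,E,\neg,\cap,\exists)$ is $4$-\NE-hard.
\end{theorem}
\begin{proof}
Let $n=\exp_2(p)$ and $N=2^{2^n}=\exp_4(p)$. Take $Q$ and $W$ from Lemma \ref{index}.

\medskip\noindent\emph{Step 1: a set of size $N$.}
Take a set $U$ and counters $V,V'$ with $V'[b]=V[b]+1$ on $U$. Take relations $\Out,\In\subseteq Q\times U$, in each of which every element of $U$ has exactly one predecessor. For $a\in Q$ and $b\in U$, require by Lemma \ref{match} that $W[a]=V[b]$ implies $\Out(a,b)$, and that $W[a]=V'[b]$ implies $\In(a,b)$. As predecessors are unique, it follows that
\[\Out(q_j)=\{b\in U\mid V[b]=j\}=\In(q_{j+1})\qquad(j<n-1).\]
For a new unary symbol $Z$, require that
\[|\Out(q_0)|=4,\qquad|\Out(q_j)|=|\In(q_j)|^2\ \ (0<j<n-1),\qquad|Z|=|\In(q_{n-1})|^2.\]
These are three localized equations. By induction $|\Out(q_j)|=2^{2^{j+1}}$ for $j<n-1$, and hence $|Z|=N$.

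\medskip\noindent\emph{Step 2: a linear order.}
Take a set $G$ with $|G|=|Z|^2$, and write $M=N^2$. Let $L$ be a tournament on $G$, which is a condition in $\FOt$, and write $\nu(a)=|L(a)|$. Take a set $X$ and a relation $T\subseteq G\times X$ in which every element of $X$ has exactly one predecessor. Require that
\[|T(a)|+3\nu(a)=3\nu(a)^2\ \ (a\in G),\qquad|X|+3|G|^2=|G|^3+2|G|.\]
Since $G$ is finite and $|X|=\sum_{a\in G}|T(a)|$, we obtain $\sum_{a\in G}\binom{\nu(a)}2=\binom M3$. The left side counts the three-element subsets of $G$ in which one member has edges to the other two. So $L$ has no cyclic triangle, and hence it is a strict linear order. We can write $G=\{g_0,\dots,g_{M-1}\}$ with $\nu(g_i)=i$.

\medskip\noindent\emph{Step 3: the grid.}
For $k\in\{1,2,N,N+1\}$ take a relation $L_k\subseteq G^2$, and require for all $a\in G$ that
\[|L_k(a)|=\max(0,\nu(a)+1-k),\qquad|L_k^{-1}(a)|=\max(0,M-\nu(a)-k).\]
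Here $N$ and $M$ are available as $|Z|$ and $|G|$. For finite $y$ and $z$, the equation $x=\max(0,y-z)$ is expressed by $x+z=y+w$ and $xw=0$ with an auxiliary cardinality $w$.

The relation $L_k^*=\{(g_i,g_j)\mid j+k\le i\}$ has the required degrees, and we claim that no other relation does. The sum of $j$ over all pairs $(g_i,g_j)$ in a relation is determined by the in-degrees, so it is the same for $L_k$ and $L_k^*$. But in $L_k^*$ every element has the successors with the smallest possible indices. Thus $L_k^*$ is the unique minimizer of this sum among the relations with the given out-degrees, and so $L_k=L_k^*$. For $k\in\{1,N\}$ we can now define $\Suc_k$ as the converse of $L_k\setminus L_{k+1}$.

Every model of these conditions therefore contains an $N$-grid. Conversely, the conditions are satisfied on a countably infinite domain. It suffices to let $U$ have $2^{2^{j+1}}$ elements $b$ with $V[b]=j$ for each $j<n-1$, and to give the remaining symbols the interpretations described above.
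\end{proof}

\section{Undecidability over finite models}

In a finite model no cardinality can be rounded to infinity, and the operations of Lemma \ref{arith} become ordinary arithmetic. We can thus argue as in \cite{BOPT}.

\begin{theorem}\label{undec}
The finite satisfiability problem for $\GRA(s,E,\neg,\cap,\exists)$ is $\Sigma^0_1$-complete, already over vocabularies of arity at most four.
\end{theorem}
\begin{proof}
Membership follows by enumerating finite models. By the negative solution of Hilbert's tenth problem \cite{Mat}, it is $\Sigma^0_1$-hard to decide whether a finite system of equations of the forms $x=1$, $z=x+y$ and $z=xy$ has a solution in $\N$. Take a unary symbol for each unknown, and express each equation between their cardinalities by Lemma \ref{arith}. A finite model of the conjunction gives a solution. Conversely, a solution can be represented by subsets of a sufficiently large finite set, and this structure can be expanded to a model.
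\end{proof}

\section{Conclusion}

We have shown that ordered logic remains decidable when swap, equality and one-dimensional intersection are all added to it, and we have classified its satisfiability and finite satisfiability problems by arity. The thresholds reflect what localization makes available. Arity three gives addition of cardinalities, arity four gives multiplication, and arity five lets every element multiply its own degrees. Beyond that, further arities do not increase the complexity class, because polynomial roundability is preserved from level to level.

One question that remains concerns finite models. Our undecidability proof uses relation symbols of arity four whose number grows with the system of equations. It would be interesting to know whether finite satisfiability is undecidable when only one such symbol is allowed. It would also be interesting to find further operators that can be added to the algebra while preserving roundability.

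\end{document}
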